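\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}
\def\R{\mathbb R}\def\N{\mathbb N}\def\ox{\bar x}\def\oy{\bar y}
\def\Om{\Omega}\def\tto{\rightrightarrows}\def\h{\hfill$\square$}
\def\la{\langle}\def\ra{\rangle}\def\PP{\mathcal P}
\DeclareMathOperator{\ri}{ri}\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\bri}{bri}\DeclareMathOperator{\wbri}{wbri}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
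\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\bf Quasi-Relative Interiors of Graphs without Quasi-Regularity:\\
Necessary and Sufficient Conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Long, Mordukhovich, and Nam extended Rockafellar's representation of relative interiors of convex graphs to quasi-relative interiors of quasi-nearly convex graphs. They assumed that the graph is quasi-regular and that all values have nonempty quasi-interior. For mappings into Fr\'echet spaces that are closed at the reference point, we replace both assumptions by one condition of uniform boundedness type on the {\em domain}. If the domain space is metrizable or the range spaces are separable, this condition is {\em necessary and sufficient} for the representation to hold for all such mappings on a given convex domain. For closed convex mappings between separable Fr\'echet spaces, it says that the domain has nonempty relative interior. We also find the exact conditions for the classes of all convex and all quasi-nearly convex mappings, and we give a pointwise criterion that contains the earlier theorem.}

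\section{Introduction}

Rockafellar's theorem \cite[Theorem~6.8]{R} computes the relative interior of a convex graph in finite dimensions from the relative interiors of the domain and the values. In infinite dimensions many important convex sets have empty relative interior, and the usual substitute is the {\em quasi-relative interior} of Borwein and Lewis \cite{BL}. This leads to the question of when a set-valued mapping $F\colon X\tto Y$ between {\em locally convex topological vector} (LCTV) spaces satisfies
\begin{equation}\label{R}\tag{R}
\qri(\gph F)=\big\{(x,y)\in X\times Y\mid x\in\qri(\dom F),\ y\in\qri(F(x))\big\}.
\end{equation}

Epigraphs were studied by Z\u alinescu \cite{Z15}. Cuong, Mordukhovich, and Nam \cite[Theorem~4.3]{CMN} proved \eqref{R} for convex mappings whose graph and domain are both {\em quasi-regular}; see also \cite{CMNS}. Generalized polyhedral mappings are treated in \cite{LNY}, and nearly convex mappings between finite-dimensional spaces in \cite{NTY}. Long, Mordukhovich, and Nam \cite[Theorem~6.2]{LMN} obtained \eqref{R} for {\em quasi-nearly convex} mappings under the assumptions
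\begin{equation}\label{old}
\gph F\ \text{ is quasi-regular},\qquad \qi(F(x))\ne\emptyset\ \text{ for all }x\in\dom F.
\end{equation}
These assumptions are restrictive. We show that, for closed graphs in Fr\'echet spaces, they force the graph to have nonempty ordinary relative interior. They therefore exclude the sets for which the quasi-relative interior was designed.

In this paper we remove both assumptions in \eqref{old} and determine what is needed in their place. To this end we introduce the {\em weakly barrelled relative interior} $\wbri(D)$ of a set $D$. Fix a convex set $D$ and a point $\ox\in\qri(D)$. Our main results say that \eqref{R} holds at all points $(\ox,y)$ for every mapping with domain $D$ in a given class {\em if and only if} the corresponding condition below is satisfied.
\begin{enumerate}
\item {\em Quasi-nearly convex mappings into separable Fr\'echet spaces that are closed at $\ox$}: the condition is $\ox\in\wbri(D)$. Separability can be dropped if $X$ is metrizable, but not in general.
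\item {\em Closed convex mappings from a Fr\'echet space into separable Fr\'echet spaces}, provided that one such mapping has domain $D$: the condition is $\ox\in\ri(D)$.
\item {\em All convex mappings}: the condition is that $\cone(D-\ox)$ is a subspace on which every linear functional is continuous.
\item {\em All quasi-nearly convex mappings}: the condition is that $D$ is finite-dimensional.
\end{enumerate}
Convexity of $D$ is not needed in (d) or in the sufficiency part of (a). In separable Fr\'echet spaces, the condition in (b) is sufficient even for convex graphs that are only Borel.

The proof of (a) adapts the dual approach to linear closed graph theorems, and the result is an analogue of the characterizations of Mahowald \cite{M} and Kalton \cite{K}. A necessity theorem of a similar kind, concerning subdifferential sum rules in Banach spaces, is due to Ernst and Th\'era \cite{ET}.

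Section~2 fixes the notation and lists the classical facts that we use. Section~3 introduces two barrelled relative interiors and compares them with the known notions. Section~4 gives a pointwise description of $\qri(\gph F)$. Section~5 proves \eqref{R} under conditions on the domain, and Section~6 proves that these conditions are necessary.

\section{Preliminaries}

All spaces are real Hausdorff LCTV spaces, and a {\em Fr\'echet} space is a complete metrizable one. For $\Om\subset X$ and $\ox\in\Om$ we put $\cone(\Om):=\{tx\mid t\ge0,\ x\in\Om\}$ and
$$
\Om^\circ:=\{x^*\in X^*\mid x^*\le1\text{ on }\Om\},\qquad
N(\ox;\Om):=\{x^*\in X^*\mid x^*\le0\text{ on }\Om-\ox\}.
$$
Polars of subsets of $X^*$ are taken in $X$. The set $\ri(\Om)$ is the interior of $\Om$ in its closed affine hull $\overline{\aff}(\Om)$. A point $\ox\in\Om$ belongs to $\iri(\Om)$ if $\cone(\Om-\ox)$ is a subspace, to $\qri(\Om)$ if $\overline{\cone}(\Om-\ox)$ is a subspace, and to $\qi(\Om)$ if $\overline{\cone}(\Om-\ox)=X$. The set $\Om$ is {\em quasi-regular} if $\qri(\Om)=\iri(\Om)$.

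The following properties of a convex set $\Om$ can be found in \cite[Section~3]{LMN}. If $\ox\in\iri(\Om)$, then $\cone(\Om-\ox)=\spn(\Om-\ox)$ and $(1-t)\ox+t\Om\subset\iri(\Om)$ for $0\le t<1$. If $\ri(\Om)\ne\emptyset$, then $\aff(\Om)$ is closed and $\ri(\Om)=\iri(\Om)=\qri(\Om)$.

As in \cite{LMN}, a set $\Om$ is {\em quasi-nearly convex} if $C\subset\Om\subset\overline C$ for a convex set $C$ with $\qri(C)\ne\emptyset$. It is {\em closely convex} if $\overline\Om$ is convex. Convex sets and quasi-nearly convex sets are closely convex. Sums and continuous linear images of closely convex sets are closely convex.

A mapping $F\colon X\tto Y$ is called closed, convex, quasi-nearly convex, or closely convex if $\gph F$ has this property. We write $\PP(x,y):=x$, so that $\dom F=\PP(\gph F)$. We say that \eqref{R} {\em holds at} $(\ox,\oy)$ if this point belongs to both sides of \eqref{R} or to neither. It {\em holds over} $\ox$ if it holds at $(\ox,y)$ for all $y\in Y$.

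The next lemma is known for convex \cite{BL} and quasi-nearly convex \cite{LMN} sets.

\begin{lemma}\label{normal}
Let $\Om$ be closely convex and $\ox\in\Om$. Then $\ox\in\qri(\Om)$ if and only if $N(\ox;\Om)$ is a subspace, i.e., each of its elements vanishes on $\Om-\ox$.
\end{lemma}
{\bf Proof.} The cone $\overline{\cone}(\Om-\ox)=\overline{\cone}(\overline\Om-\ox)$ is closed and convex. By the bipolar theorem, this cone and $N(\ox;\Om)$ are polars of each other. \h

We also use two groups of classical facts.
\begin{itemize}
\item If $Y$ is a Fr\'echet space, a convex set $M\subset Y^*$ is weak$^*$ closed provided that $M\cap V^\circ$ is weak$^*$ closed for every neighborhood $V$ of $0\in Y$ (the Krein--\v Smulian theorem). If $Y$ is separable, then each $V^\circ$ is weak$^*$ metrizable. See \cite[IV.6.4 and IV.1.7]{S}.
\item In Polish spaces, projections of Borel sets are analytic, finite intersections of analytic sets are analytic, and analytic sets have the Baire property. If a nonmeager subset $B$ of a Fr\'echet space has the Baire property, then $B-B$ is a neighborhood of the origin (the Pettis theorem). See \cite[Section~14 and Theorems~21.6, 9.9]{Ke}.
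\end{itemize}

\section{Barrelled Relative Interiors of Sets}

This section introduces the conditions that we later impose on domains. A set, sequence, or net in $X^*$ is called {\em upper bounded on} $\Om$ if its values at each single point of $\Om$ are bounded above.

\begin{definition}\label{defbri}
Let $\Om\subset X$ and $\ox\in\Om$.
\begin{enumerate}
\item The point $\ox$ belongs to the {\sc barrelled relative interior} $\bri(\Om)$ if every subset of $X^*$ that is upper bounded on $\Om-\ox$ is equicontinuous on $\spn(\Om-\ox)$.
\item The point $\ox$ belongs to the {\sc weakly barrelled relative interior} $\wbri(\Om)$ if for every sequence $\{x_n^*\}\subset X^*$ that is upper bounded on $\Om-\ox$ there is $x^*\in X^*$ with
\begin{equation}\label{limsup}
\la x^*,u\ra\le\limsup_n\,\la x_n^*,u\ra\quad\text{for all }u\in\Om-\ox.
\end{equation}
\end{enumerate}
\end{definition}

The second notion is a one-sided version of \v Smulian's convex compactness condition. When $\Om$ is a subspace, assertion (b) below is a familiar fact about weak barrelledness, and our proof uses the same gliding hump technique.

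\begin{theorem}\label{compare}
Let $\Om\subset X$ be closely convex. Then we have:
\begin{enumerate}
\item $\bri(\Om)\subset\wbri(\Om)\subset\qri(\Om)$. If $\ox\in\bri(\Om)$, then the property in Definition~{\rm\ref{defbri}(b)} also holds for nets.
\item If $X$ is metrizable, then $\bri(\Om)=\wbri(\Om)$.
\item If $\Om$ is nonmeager in $\overline{\aff}(\Om)$, then $\bri(\Om)=\qri(\Om)$.
\item If $\ox\in\Om$ and $\cone(\Om-\ox)$ is a barrelled subspace, then $\ox\in\bri(\Om)$.
\end{enumerate}
\end{theorem}
{\bf Proof.} In each part we translate the point under consideration to the origin and put $E:=\spn(\Om)$.

(a) By the Alaoglu--Bourbaki theorem, a net that is equicontinuous on $E$ has a subnet converging pointwise on $E$ to a continuous linear functional. Any continuous linear extension of this functional to $X$ satisfies \eqref{limsup}. This gives the first inclusion and the statement about nets.

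Now let $0\in\wbri(\Om)$ and $z^*\in N(0;\Om)$. Applying \eqref{limsup} to $x_n^*:=nz^*$ shows that $z^*$ takes no negative value on $\Om$. Thus $0\in\qri(\Om)$ by Lemma~\ref{normal}.

(b) Let $0\in\wbri(\Om)$, and let a nonempty set $A\subset X^*$ be upper bounded on $\Om$. By \eqref{limsup}, no sequence in $A$ tends to $-\infty$ at a point of $\Om$. Hence $q(u):=\sup_{a\in A}|\la a,u\ra|$ is a finite seminorm on $E$. We must show that it is continuous.

Suppose that it is not. Let $\{U_n\}$ be a decreasing base of symmetric neighborhoods of $0\in E$, so that $q$ is unbounded on each $U_n$. We choose $t_n,u_n,a_n$ inductively. First take $t_n\in(0,2^{-n}]$ with $t_nq(u_k)\le2^{-n}$ for all $k<n$. Next take $u_n\in U_n$ with $t_nq(u_n)>2$. After changing the sign of $u_n$ if necessary, we have $\sum_{k<n}t_k\la a_k,u_n\ra\ge0$. Finally, take $a_n\in A\cup(-A)$ with $t_n\la a_n,u_n\ra\ge2$.

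The sums $s_n:=\sum_{k\le n}t_ka_k$ converge pointwise on $E$ to a linear functional $\ell$, and
$$
\ell(u_n)\ge2-\sum_{k>n}2^{-k}\ge1.
$$
Since $u_n\to0$, the functional $\ell$ is discontinuous. On the other hand, applying \eqref{limsup} to $\{s_n\}$ and $\{-s_n\}$ gives $x^*,z^*\in X^*$ with $x^*\le\ell$ and $z^*\le-\ell$ on $\Om$. Then $x^*+z^*\in N(0;\Om)$, and so $x^*+z^*$ vanishes on $\Om$ by (a). It follows that $\ell=x^*$ on $\Om$ and hence on $E$, a contradiction.

(c) Let $0\in\qri(\Om)$, so that $L:=\overline{\cone}(\Om)=\overline{\aff}(\Om)$. Let $A$ be upper bounded on $\Om$. The function $p(u):=\sup\{\la a,u\ra\mid a\in A\cup\{0\}\}$ is lower semicontinuous and sublinear on $L$, and it is finite on $\cone(\Om)$. The closed sets $\{u\in L\mid p(u)\le n\}$, $n\in\N$, cover $\Om$. Hence one of them contains a nonempty open subset $W$ of $L$. By density there is $u\in\cone(\Om)\cap(-W)$. Then $p\le n+p(u)$ on the neighborhood $W+u$ of $0\in L$, and so $A$ is equicontinuous on $L$.

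(d) A set that is upper bounded on $\Om$ is pointwise bounded on the subspace $E=\cone(\Om)$. It is equicontinuous there because $E$ is barrelled. \h

The next example is based on Klee's ubiquitous convex sets \cite{Kl}. It shows that $\bri(\Om)$ may be all of $\Om$ while $\iri(\Om)$ is empty.

\begin{example}\label{klee}
Let $\{e_i\}$ be a Hamel basis of an infinite-dimensional space $E$, well ordered so that there is no last index. Let $S$ be the set of nonzero vectors whose last nonzero coordinate is positive. Then $S$ is convex and $E=S\cup(-S)\cup\{0\}$. If $i$ exceeds all indices in the support of $x\in E$, then $x+te_i\in S$ and $x-te_i\notin S$ for all $t>0$. Hence $S$ is dense, $\qri(S)=S$, and $\iri(S)=\emptyset$. If $E$ is a Banach space, then $S$ is nonmeager, and so $\bri(S)=S$.
\end{example}

For domains of closed convex mappings, the new notions reduce to the classical one. The proof uses the iteration from the Robinson--Ursescu theorem \cite{Ro,U}.

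\begin{proposition}\label{closeddom}
Let $H\colon X\tto Z$ be a closed convex mapping between Fr\'echet spaces, and let $\Om:=\dom H$. Then $\wbri(\Om)=\bri(\Om)=\ri(\Om)$.
\end{proposition}
{\bf Proof.} Theorem~\ref{compare}(b,c) and the Baire theorem give $\ri(\Om)\subset\bri(\Om)=\wbri(\Om)$. For the remaining inclusion we may suppose that $0\in\bri(\Om)$ and $0\in H(0)$. Let $\{U_n\}$ and $\{V_n\}$ be decreasing bases of convex neighborhoods of the origin in $L:=\overline{\spn}(\Om)$ and in $Z$, respectively.

The convex set $\Om_n:=\{x\mid H(x)\cap V_n\ne\emptyset\}$ contains a positive multiple of each point of $\Om$. Thus $\Om_n^\circ$ is upper bounded on $\Om$. It is therefore equicontinuous on $\spn(\Om)$ and hence on $L$. By the bipolar theorem, $\overline{\Om_n}$ is a neighborhood of $0\in L$.

Given $x\in\frac12\overline{\Om_1}$, we can now choose $x_n\in\Om_n$ successively so that
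$$
x-\sum_{k\le n}2^{-k}x_k\in U_n\cap2^{-n-1}\overline{\Om_{n+1}}.
$$
Pick $z_n\in H(x_n)\cap V_n$. The series $\sum_k2^{-k}z_k$ is Cauchy and so has a sum $z$. The partial sums of $\sum_k2^{-k}(x_k,z_k)$ lie in $\gph H$ and converge to $(x,z)$. Hence $x\in\Om$, which proves that $0\in\ri(\Om)$. \h

We close this section by showing how strong quasi-regularity is for closed sets. The $G_\delta$ property used in the proof is familiar from the study of support points; cf.\ \cite{P}.

\begin{proposition}\label{rigid}
Let $\Om$ be a closed convex subset of a Fr\'echet space with $\qri(\Om)\ne\emptyset$. Then $\Om$ is quasi-regular if and only if $\ri(\Om)\ne\emptyset$.
\end{proposition}
{\bf Proof.} Sufficiency was recalled in Section~2. For necessity, suppose that $0\in\qri(\Om)=\iri(\Om)$.

A point $z\in\Om$ belongs to $\qri(\Om)$ if and only if $z\in\overline{\cone}(\Om-z)$. Indeed, this condition is necessary because $-z\in\Om-z$. If it holds, then every $z^*\in N(z;\Om)$ vanishes at $z$, so it belongs to $N(0;\Om)$ and vanishes on $\Om$. Consequently,
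$$
\qri(\Om)=\Om\cap\bigcap_j\ \bigcup_{t>0,\,w\in\Om}\{z\mid t(w-z)-z\in U_j\},
$$
where $\{U_j\}$ is a countable base of open neighborhoods of the origin. Thus $\qri(\Om)$ is a nonempty $G_\delta$ set and hence a Baire space.

The set $\qri(\Om)=\iri(\Om)$ is the union of the closed sets $r\Om$ over rational $r\in(0,1)$. In particular, it is dense in $\Om$. By the Baire property there are such a number $r$, a point $z\in\qri(\Om)$, and an open convex neighborhood $U$ of the origin with $(z+U)\cap\qri(\Om)\subset r\Om$. By density,
$$
(z+U)\cap\Om\subset r\Om\subset\iri(\Om).
$$
For $v\in U\cap\spn(\Om)$, let $t$ be the largest number in $[0,1]$ with $z+tv\in\Om$. Then $z+tv\in\iri(\Om)$, which forces $t=1$. Since $\Om$ is closed and $U$ is open, we get $z+(U\cap\overline{\spn}(\Om))\subset\Om$. Thus $z\in\ri(\Om)$. \h

\section{Quasi-Relative Interiors of Graphs via Weak Calmness}

This section describes $\qri(\gph F)$ for an arbitrary closely convex mapping. Given $(\ox,\oy)\in\gph F$, define
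$$
K_F(\ox,\oy):=\big\{y^*\in Y^*\mid(x^*,y^*)\in N((\ox,\oy);\gph F)\text{ for some }x^*\in X^*\big\}.
$$
This is a convex cone contained in $N(\oy;F(\ox))$. Up to sign, it is the domain of the coderivative of $F$.

\begin{definition}
The mapping $F$ is {\sc weakly calm} at $(\ox,\oy)\in\gph F$ if $K_F(\ox,\oy)=N(\oy;F(\ox))$.
\end{definition}

Weak calmness is the usual normal cone intersection rule for the sets $\gph F$ and $\{\ox\}\times Y$. The next theorem connects it with \eqref{R}.

\begin{theorem}\label{point}
Let $F\colon X\tto Y$ be closely convex. Then
\begin{equation}\label{exact}
\qri(\gph F)=\big\{(x,y)\in\gph F\mid x\in\qri(\dom F),\ K_F(x,y)\text{ is a subspace}\big\}.
\end{equation}
In particular, \eqref{R} holds over every $\ox\notin\qri(\dom F)$. It also holds at every $(\ox,\oy)\in\gph F$ such that $F(\ox)$ is closely convex and $F$ is weakly calm at $(\ox,\oy)$.
\end{theorem}
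{\bf Proof.} Fix $(x,y)\in\gph F$ and let $\mathcal N:=N((x,y);\gph F)$. The cone $K_F(x,y)$ is a projection of $\mathcal N$, and $N(x;\dom F)=\{x^*\mid(x^*,0)\in\mathcal N\}$. If $\mathcal N$ is a subspace, then so are both of these cones.

Conversely, suppose that both are subspaces, and take $(x^*,y^*)\in\mathcal N$. There is $u^*$ with $(u^*,-y^*)\in\mathcal N$. Then $x^*+u^*\in N(x;\dom F)$, and hence
$$
(-x^*,-y^*)=(-x^*-u^*,0)+(u^*,-y^*)\in\mathcal N.
$$
Thus $\mathcal N$ is a subspace. All the assertions now follow from Lemma~\ref{normal}. \h

\begin{remark}\label{recover}
Theorem~\ref{point} contains \cite[Theorem~6.2]{LMN}. If $(x,y)\in\iri(\gph F)$, then $\cone(F(x)-y)$ is a section of the subspace $\cone(\gph F-(x,y))$, and so $y\in\iri(F(x))$. Together with \eqref{exact}, this gives ``$\subset$'' in \eqref{R} for quasi-regular graphs. If $\qi(F(x))\ne\emptyset$ and $y\in\qri(F(x))$, then $N(y;F(x))=\{0\}$. Hence $K_F(x,y)=\{0\}$, and \eqref{exact} gives ``$\supset$''. Thus \eqref{old} belongs to the special case in which $N(y;F(x))$ is trivial at every point of either side of \eqref{R}.
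\end{remark}

Weak calmness is also necessary if \eqref{R} is to be preserved when a convex set is added to the values. For $Q\subset Y$ we write $(F+Q)(x):=F(x)+Q$.

\begin{proposition}\label{stable}
Let $F$ and $F(\ox)$ be closely convex, where $\ox\in\qri(\dom F)$, and let $\oy\in F(\ox)$. Then $F$ is weakly calm at $(\ox,\oy)$ if and only if $F+Q$ satisfies \eqref{R} at $(\ox,\oy)$ for every convex set $Q\ni0$. If $Y$ is a separable Fr\'echet space, it suffices to consider compact sets $Q$.
\end{proposition}
{\bf Proof.} The mapping $F+Q$ and its value at $\ox$ are closely convex, and $\dom(F+Q)=\dom F$. Since $0\in Q$, we have
$$
K_{F+Q}(\ox,\oy)=K_F(\ox,\oy)\cap N(0;Q),\qquad
N(\oy;F(\ox)+Q)=N(\oy;F(\ox))\cap N(0;Q).
$$
Thus $F+Q$ inherits weak calmness from $F$, and Theorem~\ref{point} applies.

Conversely, suppose that $y^*\in N(\oy;F(\ox))\setminus K_F(\ox,\oy)$. Let $Q$ be the half-space $\{y\mid\la y^*,y\ra\le0\}$. If $Y$ is a separable Fr\'echet space, take instead a dense sequence $\{h_n\}$ in this half-space and numbers $t_n>0$ with $t_nh_n\to0$. In this case let $Q$ be the closed convex hull of $\{t_nh_n\}$, which is compact and contains the origin.

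In both cases $N(0;Q)=\R_+y^*$. Hence $K_{F+Q}(\ox,\oy)=\{0\}$, whereas $N(\oy;F(\ox)+Q)=\R_+y^*$ is not a subspace. By \eqref{exact}, the point $(\ox,\oy)$ belongs only to the left-hand side of \eqref{R} for $F+Q$. \h

\section{Quasi-Relative Interiors of Graphs under Domain Conditions}

We now prove \eqref{R} with no interiority assumptions on the graph or on the values. We say that $F$ is {\em closed at} $\ox$ if
$$
\{y\in Y\mid(\ox,y)\in\overline{\gph F}\}=\overline{F(\ox)}.
$$
This holds at every point of $\dom F$ if the graph is closed in $\dom F\times Y$. It does not require the values of $F$ to be closed. If $F$ is closely convex and closed at $\ox$, then $F(\ox)$ is closely convex.

Here is our first main result.

\begin{theorem}\label{main}
Let $Y$ be a Fr\'echet space, and let $F\colon X\tto Y$ be closely convex (for instance, quasi-nearly convex) and closed at $\ox$. Suppose that one of the following holds:
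\begin{enumerate}
\item $\ox\in\bri(\dom F)$.
\item $\ox\in\wbri(\dom F)$, and either $Y$ is separable or $X$ is metrizable.
\end{enumerate}
Then $F$ is weakly calm at $(\ox,\oy)$ for every $\oy\in F(\ox)$, and \eqref{R} holds over $\ox$.
\end{theorem}
{\bf Proof.} By Theorem~\ref{compare}(b), the metrizable case of (b) is contained in (a). We therefore assume in (b) that $Y$ is separable. Fix $\oy\in F(\ox)$ and translate so that $(\ox,\oy)=(0,0)$. Put $G:=\gph F$ and
$$
M:=\{y^*\in Y^*\mid(x^*,y^*)\in G^\circ\text{ for some }x^*\in X^*\}.
$$
The set $M$ is convex and contains the origin.

We first show that $M$ is weak$^*$ closed. Let $V$ be a neighborhood of $0\in Y$, and let $y^*$ lie in the weak$^*$ closure of $M\cap V^\circ$. Choose a net $\{y_i^*\}\subset M\cap V^\circ$ that converges weak$^*$ to $y^*$. In case (b) choose a sequence, which is possible because $V^\circ$ is weak$^*$ metrizable. There are $x_i^*\in X^*$ with
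\begin{equation}\label{net}
\la x_i^*,x\ra\le1-\la y_i^*,y\ra\quad\text{for all }(x,y)\in G.
\end{equation}
Since $V^\circ$ is pointwise bounded, $\{x_i^*\}$ is upper bounded on $\dom F$. Use Theorem~\ref{compare}(a) in case (a) and Definition~\ref{defbri}(b) in case (b) to find $x^*\in X^*$ with $\la x^*,x\ra\le\limsup_i\la x_i^*,x\ra$ for all $x\in\dom F$. Then \eqref{net} gives $(x^*,y^*)\in G^\circ$, and so $y^*\in M\cap V^\circ$. By the Krein--\v Smulian theorem, $M$ is weak$^*$ closed.

Since $\overline G$ is convex and contains the origin, we have $G^{\circ\circ}=\overline G$. The closedness of $F$ at $0$ therefore yields
$$
M^\circ=\{y\mid(0,y)\in G^{\circ\circ}\}=\overline{F(0)},\qquad\text{and hence}\qquad M=M^{\circ\circ}=F(0)^\circ.
$$

Now take $y^*\in N(0;F(0))$. For each $n\in\N$ we have $ny^*\in F(0)^\circ=M$. Hence there is $x_n^*\in X^*$ with
$$
\la x_n^*,x\ra+\la y^*,y\ra\le1/n\quad\text{for all }(x,y)\in G.
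$$
The sequence $\{x_n^*\}$ is upper bounded on $\dom F$, and $0\in\wbri(\dom F)$ in both cases. The functional $x^*$ provided by \eqref{limsup} satisfies $\la x^*,x\ra+\la y^*,y\ra\le0$ on $G$. Thus $y^*\in K_F(0,0)$, which proves weak calmness. Theorem~\ref{point} completes the proof. \h

For closed convex mappings between Fr\'echet spaces such that $\cone(\dom F-\ox)$ is a barrelled subspace, the weak calmness assertion also follows from known subdifferential sum rules; see \cite[Section~2.8]{Z02}. Theorem~\ref{main} requires neither barrelledness nor $\ox\in\iri(\dom F)$, and this is what allows a converse.

The second main result assumes no closedness. Its part (b) uses the standard category argument behind Borel graph theorems.

\begin{theorem}\label{nonclosed}
Let $F\colon X\tto Y$ satisfy $C\subset\gph F\subset\overline C$ for a convex set $C$. Let $\ox\in\iri(\PP(C))$ and $E:=\cone(\PP(C)-\ox)$. Suppose that one of the following holds:
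\begin{enumerate}
\item Every linear functional on $E$ is continuous.
\item $X$ and $Y$ are separable Fr\'echet spaces, $C$ is a Borel set, and $E$ is closed.
\end{enumerate}
Then $F$ is closed at $\ox$ and weakly calm at $(\ox,\oy)$ for every $\oy\in F(\ox)$, and \eqref{R} holds over $\ox$.
\end{theorem}
{\bf Proof.} Let $\ox=0$, and consider the nonempty convex set $C_0:=\{y\mid(0,y)\in C\}$. Suppose that $y^*\in Y^*$ and $\alpha\in\R$ satisfy $y^*\le\alpha$ on $C_0$. We claim that there is $x^*\in X^*$ with
\begin{equation}\label{lift}
\la x^*,x\ra+\la y^*,y\ra\le\alpha\quad\text{for all }(x,y)\in\overline C.
\end{equation}
For $u\in E$ define
$$
p(u):=\inf\big\{(\alpha-\la y^*,y\ra)/t\mid t>0,\ (tu,y)\in C\big\}<\infty.
$$
The function $p$ is positively homogeneous, it is subadditive by the convexity of $C$, and $p(0)=0$. The inequality $0\le p(u)+p(-u)$ shows that $p$ is finite. The Hahn--Banach theorem gives a linear functional $\ell\le p$ on $E$. Then $\ell(x)+\la y^*,y\ra\le\alpha$ for all $(x,y)\in C$.

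In case (a) the functional $\ell$ is continuous. In case (b) consider the analytic sets
$$
A_n:=\PP\big(\{(x,y)\in C\mid\la y^*,y\ra\ge-n\}\big),\qquad B_n:=A_n\cap(-A_n).
$$
We have $|\ell|\le\alpha+n$ on $B_n$. The sets $A_n$ increase to $\PP(C)$, which is convex and absorbing in $E$. Hence $E=\bigcup_{m,n\in\N}mB_n$, and some $B_n$ is nonmeager in $E$. By the Pettis theorem, $B_n-B_n$ is a neighborhood of $0\in E$, so $\ell$ is again continuous. In both cases, a continuous linear extension $x^*$ of $\ell$ satisfies \eqref{lift}.

Taking $x=0$ in \eqref{lift} shows that every closed half-space containing $C_0$ also contains $\{y\mid(0,y)\in\overline C\}$. The latter set is thus contained in $\overline{C_0}\subset\overline{F(0)}$, and so $F$ is closed at $0$. If $\oy\in F(0)$ and $y^*\in N(\oy;F(0))$, then \eqref{lift} with $\alpha:=\la y^*,\oy\ra$ gives $y^*\in K_F(0,\oy)$. It remains to apply Theorem~\ref{point}. \h

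The two theorems give the following global statements.

\begin{corollary}\label{global}
A mapping $F\colon X\tto Y$ satisfies \eqref{R} in each of the following cases:
\begin{enumerate}
\item $Y$ is a Fr\'echet space, $F$ is closely convex and closed at each point of $\qri(\dom F)$, and $\dom F$ is nonmeager in $\overline{\aff}(\dom F)$. The last condition holds if $X$ is a Fr\'echet space and $\ri(\dom F)\ne\emptyset$.
\item $F$ is convex or quasi-nearly convex, and $\dom F$ is finite-dimensional.
\item $X$ and $Y$ are separable Fr\'echet spaces, $\gph F$ is a convex Borel set, and $\ri(\dom F)\ne\emptyset$.
\end{enumerate}
\end{corollary}
{\bf Proof.} By Theorem~\ref{point}, only the points $\ox\in\qri(\dom F)$ need to be considered. Case (a) follows from Theorems~\ref{compare}(c) and \ref{main}(a).

In case (b), choose a convex set $C$ with $C\subset\gph F\subset\overline C$. The finite-dimensional convex set $\PP(C)$ is dense in $\dom F$. Hence $\ox\in\qri(\overline{\PP(C)})=\ri(\PP(C))$, and Theorem~\ref{nonclosed}(a) applies.

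In case (c) we have $\ox\in\ri(\dom F)$, and Theorem~\ref{nonclosed}(b) applies with $C=\gph F$. \h

\begin{remark}
For closed quasi-nearly convex mappings between Fr\'echet spaces, assumptions \eqref{old} imply those of Corollary~\ref{global}(a). Indeed, Proposition~\ref{rigid} gives $\ri(\gph F)\ne\emptyset$. The condition $\qi(F(x))\ne\emptyset$ gives $\{x\}\times Y\subset\overline{\aff}(\gph F)$, so that $\overline{\aff}(\gph F)=\overline{\aff}(\dom F)\times Y$. Hence $\ri(\dom F)\ne\emptyset$.
\end{remark}

In the next example Corollary~\ref{global}(a) applies, although both assumptions in \eqref{old} fail.

\begin{example}
Let $X=Y=\ell^1$ and
$$
F(x):=\Big\{y\ \Big|\ y_k\ge|x_k|\text{ for all }k,\ \sum_ky_k=1\Big\}.
$$
This mapping is closed and convex, and its domain is the closed unit ball. On this ball we have $F(x)=|x|+(1-\|x\|)\Delta$, where $\Delta:=\{y\ge0\mid\sum_ky_k=1\}$. By Lemma~\ref{normal}, the set $\qri(\Delta)$ consists of the elements of $\Delta$ with all coordinates positive. Corollary~\ref{global}(a) gives
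$$
\qri(\gph F)=\Big\{(x,y)\ \Big|\ y_k>|x_k|\text{ for all }k,\ \sum_ky_k=1\Big\}.
$$
Every value of $F$ lies in a closed hyperplane and so has empty quasi-interior. For $y\in\qri(\Delta)$ there is $z\in\Delta$ with $\sup_kz_k/y_k=\infty$, and then $y+t(y-z)\notin\Delta$ for all $t>0$. Thus $\iri(\Delta)=\emptyset$. By Remark~\ref{recover} we get $\iri(\gph F)=\emptyset$, so the graph is not quasi-regular.

Corollary~\ref{global}(a) also covers every mapping whose graph lies between $\qri(\gph F)$ and $\gph F$. These mappings are quasi-nearly convex, but in general they are neither convex nor closed.
\end{example}

\section{Necessity of the Domain Conditions}

This section shows that the domain conditions above cannot be weakened. For a convex set $D\subset X$ and a convex function $f\colon D\to\R$, put $E_f(x):=[f(x),\infty)$ if $x\in D$ and $E_f(x):=\emptyset$ otherwise. As usual, $\partial f(\ox)$ is the set of $x^*\in X^*$ with $\la x^*,x-\ox\ra\le f(x)-f(\ox)$ for all $x\in D$. The following link between epigraphs and subgradients is known; cf.\ \cite{Z15}.

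\begin{lemma}\label{epi}
Let $f\colon D\to\R$ be convex and $\ox\in\qri(D)$. Then $E_f$ is quasi-nearly convex, and it satisfies \eqref{R} over $\ox$ if and only if $\partial f(\ox)\ne\emptyset$.
\end{lemma}
{\bf Proof.} If $\alpha>f(\ox)$, then $K_{E_f}(\ox,\alpha)=\{0\}$, and so $(\ox,\alpha)$ belongs to both sides of \eqref{R} by \eqref{exact}. In particular, the convex set $\gph E_f$ has nonempty quasi-relative interior.

The point $(\ox,f(\ox))$ does not belong to the right-hand side of \eqref{R}. The cone $K_{E_f}(\ox,f(\ox))$ equals $(-\infty,0]$ if $\partial f(\ox)\ne\emptyset$ and equals $\{0\}$ otherwise. The conclusion now follows from \eqref{exact}. \h

We can now prove the converse of Theorem~\ref{main}.

\begin{theorem}\label{converse}
Let $D\subset X$ be convex and $\ox\in\qri(D)$. The following are equivalent:
\begin{enumerate}
\item $\ox\in\wbri(D)$.
\item Formula \eqref{R} holds over $\ox$ for every separable Fr\'echet space $Y$ and every quasi-nearly convex mapping $F\colon X\tto Y$ that has domain $D$ and is closed at $\ox$.
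\item Formula \eqref{R} holds over $\ox$ for $E_f$ whenever $f\colon D\to\R$ is convex and lower semicontinuous on $D$.
\end{enumerate}
If $X$ is metrizable, the word ``separable'' can be omitted from {\rm(b)}.
\end{theorem}
{\bf Proof.} Theorem~\ref{main} gives (a)$\Longrightarrow$(b), without separability if $X$ is metrizable. The implication (b)$\Longrightarrow$(c) holds because $E_f$ is quasi-nearly convex and closed at $\ox$.

To prove (c)$\Longrightarrow$(a), let $\ox=0$, and let $\{x_n^*\}$ be upper bounded on $D$. The function
\begin{equation}\label{g}
g(x):=\sup_{n\in\N}\big(\la x_n^*,x\ra-1/n\big),\qquad x\in X,
\end{equation}
is convex and lower semicontinuous. It is finite on $D$, and $g(0)=0$. Lemma~\ref{epi}, applied to $g|_D$, gives $x^*\in X^*$ with $x^*\le g$ on $D$.

Fix $x\in D$ and $m\in\N$, and put $c:=\sup_{n\ge m}\la x_n^*,x\ra\in\R$. The inequality $t\la x_n^*,x\ra-1/n\le tc$ holds for all $n\ge m$ and $t>0$. It also holds for the finitely many $n<m$ if $t\in(0,1]$ is small enough. For such $t$ we obtain $\la x^*,x\ra\le g(tx)/t\le c$. Letting $m\to\infty$ gives \eqref{limsup}. \h

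The next theorem treats mappings whose graphs are closed in all of $X\times Y$.

\begin{theorem}\label{closedconverse}
Let $X$ be a Fr\'echet space. Let $D\subset X$ be the domain of some closed convex mapping into a separable Fr\'echet space (for instance, a closed convex set), and suppose that $\qri(D)\ne\emptyset$. The following are equivalent:
\begin{enumerate}
\item $\ri(D)\ne\emptyset$.
\item Formula \eqref{R} holds for every closed convex mapping with domain $D$ into a Fr\'echet space.
\item There is $\ox\in\qri(D)$ such that \eqref{R} holds over $\ox$ for every closed convex mapping with domain $D$ into a separable Fr\'echet space.
\end{enumerate}
\end{theorem}
{\bf Proof.} Corollary~\ref{global}(a) gives (a)$\Longrightarrow$(b), and (b)$\Longrightarrow$(c) is obvious.

Suppose that $\ri(D)=\emptyset$. Take any $\ox\in\qri(D)$ and translate it to the origin. Proposition~\ref{closeddom} shows that $0\notin\wbri(D)$. Choose a sequence $\{x_n^*\}$ that violates Definition~\ref{defbri}(b), and define $g$ by \eqref{g}. By the preceding proof, no $x^*\in X^*$ satisfies $x^*\le g$ on $D$.

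Write $D=\dom H$, where $H\colon X\tto Z$ is closed and convex and $Z$ is a separable Fr\'echet space. The mapping
$$
F(x):=H(x)\times\{\alpha\in\R\mid\alpha\ge g(x)\}
$$
is closed and convex, and its domain is $D$. Pick $\bar z\in H(0)$ and put $\oy:=(\bar z,0)$. The functional $(0,-1)\in Z^*\times\R$ belongs to $N(\oy;F(0))$ but not to $K_F(0,\oy)$. By Proposition~\ref{stable}, there is a compact convex set $Q\subset Z\times\R$ such that $F+Q$ violates \eqref{R} at $(0,\oy)$. The mapping $F+Q$ is convex with domain $D$, and it is closed because $Q$ is compact. Thus (c) fails. \h

Without closedness the admissible domains are much more special, and Theorem~\ref{nonclosed}(a) already covers all of them.

\begin{theorem}\label{allmaps}
Let $D\subset X$ be quasi-nearly convex and $\ox\in\qri(D)$.
\begin{enumerate}
\item Formula \eqref{R} holds over $\ox$ for all quasi-nearly convex mappings with domain $D$ if and only if $D$ is finite-dimensional.
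\item Let $D$ be convex. Formula \eqref{R} holds over $\ox$ for all convex mappings with domain $D$ if and only if $\cone(D-\ox)$ is a subspace on which every linear functional is continuous.
\end{enumerate}
In both assertions the range spaces are arbitrary, and mappings into $\R$ suffice for necessity.
\end{theorem}
{\bf Proof.} Sufficiency follows from Corollary~\ref{global}(b) and Theorem~\ref{nonclosed}(a). For necessity, let $\ox=0$.

(a) Suppose that $D$ is infinite-dimensional, and choose a convex set $B$ with $B\subset D\subset\overline B$ and $\qri(B)\ne\emptyset$. We construct a convex set $C$ with the same properties and with $0\notin C$. If $0\notin B$, take $C:=B$.

Otherwise, choose a Hamel basis $\{e_i\}\subset B$ of the infinite-dimensional space $\spn(B)$. Form $S$ as in Example~\ref{klee}, and put $C:=B\cap S$. If $x\in B$ and $i$ exceeds all indices in the support of $x$, then $(1-t)x+te_i\in C$ for $0<t\le1$. Hence $\overline C=\overline B=\overline D$. To see that $\qri(C)\ne\emptyset$, fix $i$ and take $x^*\in N(e_i/2;C)$. This functional attains its maximum over $\overline D$ at the midpoint of $[0,e_i]$, and hence also at $0$. Since $0\in\qri(D)$, it vanishes on $D$. Thus $e_i/2\in\qri(C)$.

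Define a mapping with domain $D$ by $F(0):=[0,\infty)$ and $F(x):=\R$ for $x\in D\setminus\{0\}$. Then $C\times\R\subset\gph F\subset\overline C\times\R$. Hence $F$ is quasi-nearly convex and $K_F(0,0)=\{0\}$. By \eqref{exact} we have $(0,0)\in\qri(\gph F)$, whereas $0\notin\qri(F(0))$.

(b) By Lemma~\ref{epi}, it suffices to find a convex function $f\colon D\to\R$ with $\partial f(0)=\emptyset$ whenever the condition fails.

Suppose first that $\cone(D)$ is not a subspace. Then $D_0:=D\cap(-\cone(D))$ is a proper subset of $D$ containing the origin. Since $\cone(D)$ is a convex cone, a segment in $D$ that has an interior point in $D_0$ has both endpoints in $D_0$. Hence the function $f$ equal to $0$ on $D_0$ and to $-1$ on $D\setminus D_0$ is convex. For $x\in D\setminus D_0$ we have $f(tx)=-1$ for all $t\in(0,1]$, and so $\partial f(0)=\emptyset$.

Suppose next that $\cone(D)$ is a subspace carrying a discontinuous linear functional $\ell$, and put $f:=\ell|_D$. Any $x^*\in\partial f(0)$ would satisfy $x^*\le\ell$, and hence $x^*=\ell$, on this subspace. Thus $\partial f(0)=\emptyset$. \h

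Our last example shows that the requirement in Theorem~\ref{main}(b) that $Y$ be separable or $X$ be metrizable cannot be removed. Accordingly, for nonmetrizable $X$ and the class of all Fr\'echet range spaces, our results give the sufficient condition $\ox\in\bri(D)$ and the necessary condition $\ox\in\wbri(D)$, but not a characterization.

\begin{example}
Let $\Gamma$ be uncountable and $T:=\N\times\Gamma$. For $y\in\ell^1(T)$ put $s_k(y):=\sum_{\gamma\in\Gamma}y(k,\gamma)$, and consider the Banach space
$$
Y:=\Big\{y\in\ell^1(T)\ \Big|\ \|y\|:=\|y\|_1+\sum_kk|s_k(y)|<\infty\Big\}.
$$
Let $M\subset Y^*$ be the space of bounded functions on $T$ with countable support. Let $X$ be the vector space $Y$ with the topology $\sigma(Y,M)$, so that $X^*=M$.

We first check that $0\in\wbri(X)$. If $\{m_n\}\subset M$ is upper bounded on $X$, then it is bounded in $Y^*$ by the Banach--Steinhaus theorem. Testing $m_n$ on $e_{(k,\gamma)}-e_{(k,\delta)}$, with $(k,\delta)$ outside its support, gives $\|m_n\|_\infty\le2\|m_n\|_{Y^*}$. The union of the supports is countable, so a subsequence converges pointwise on $T$ to some $m\in M$. By dominated convergence it converges to $m$ pointwise on $X$. Hence $m$ satisfies \eqref{limsup}.

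Fix $\gamma_0\in\Gamma$ and put $u_k:=e_{(k,\gamma_0)}/k$, so that $\|u_k\|\le2$. Let $Q$ be the closed convex hull in $Y$ of $u_1$ and the vectors $\pm(u_k-u_1)/k$, $k\in\N$. This set is compact and contains the origin. The mapping $F\colon X\tto Y$ given by $F(x):=x+Q$ is therefore closed and convex, and $\dom F=X$.

The functional $-\sum_kks_k\in Y^*$ equals $-1$ at every $u_k$. It is thus nonpositive on $Q$ without vanishing there, and so $0\notin\qri(F(0))$.

On the other hand, let $(x^*,y^*)\in N((0,0);\gph F)$. Then $y^*=-x^*\in M$ and $y^*\le0$ on $Q$. Hence $\la y^*,u_1\ra=\la y^*,u_k\ra$ for all $k$, while $\la y^*,u_k\ra\to0$. It follows that $y^*$ vanishes on $Q$, and so $(x^*,y^*)$ vanishes on $\gph F$. Therefore $(0,0)\in\qri(\gph F)$, and \eqref{R} fails at this point.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{BL} J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, {\em Math. Program.} 57 (1992), 15--48.
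\bibitem{CMN} D. V. Cuong, B. S. Mordukhovich, and N. M. Nam, Quasi-relative interiors for graphs of convex set-valued mappings, {\em Optim. Lett.} 15 (2021), 933--952; numbering as in arXiv:1812.00604.
\bibitem{CMNS} D. V. Cuong, B. S. Mordukhovich, N. M. Nam, and G. Sandine, Fenchel--Rockafellar theorem in infinite dimensions via generalized relative interiors, arXiv:2104.13510.
\bibitem{ET} E. Ernst and M. Th\'era, On the necessity of the Moreau--Rockafellar--Robinson qualification condition in Banach spaces, {\em Math. Program.} 117 (2009), 149--161.
\bibitem{K} N. J. Kalton, Some forms of the closed graph theorem, {\em Proc. Cambridge Philos. Soc.} 70 (1971), 401--408.
\bibitem{Ke} A. S. Kechris, {\em Classical Descriptive Set Theory}, Springer, New York, 1995.
\bibitem{Kl} V. L. Klee, Convex sets in linear spaces, {\em Duke Math. J.} 18 (1951), 443--466.
\bibitem{LMN} V. S. T. Long, B. S. Mordukhovich, and N. M. Nam, Generalized relative interiors and generalized convexity in infinite dimensions, arXiv:2307.15869.
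\bibitem{LNY} N. N. Luan, N. M. Nam, and N. D. Yen, Properties of generalized polyhedral convex multifunctions, arXiv:2303.10520.
\bibitem{M} M. Mahowald, Barrelled spaces and the closed graph theorem, {\em J. London Math. Soc.} 36 (1961), 108--110.
\bibitem{NTY} N. M. Nam, N. N. Thieu, and N. D. Yen, Near convexity and generalized differentiation, arXiv:2302.08986.
\bibitem{P} R. R. Phelps, Some topological properties of support points of convex sets, {\em Israel J. Math.} 13 (1972), 327--336.
\bibitem{Ro} S. M. Robinson, Regularity and stability for convex multivalued functions, {\em Math. Oper. Res.} 1 (1976), 130--143.
\bibitem{R} R. T. Rockafellar, {\em Convex Analysis}, Princeton University Press, Princeton, 1970.
\bibitem{S} H. H. Schaefer, {\em Topological Vector Spaces}, Springer, New York, 1971.
\bibitem{U} C. Ursescu, Multifunctions with convex closed graph, {\em Czechoslovak Math. J.} 25 (1975), 438--441.
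\bibitem{Z02} C. Z\u alinescu, {\em Convex Analysis in General Vector Spaces}, World Scientific, Singapore, 2002.
\bibitem{Z15} C. Z\u alinescu, On the use of the quasi-relative interior in optimization, {\em Optimization} 64 (2015), 1795--1823.
\end{thebibliography}
\end{document}
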